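# Functional Gradient Descent Fits Radiance Fields from Every Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Radiance fields are reconstructed by running gradient descent on a photometric loss. This loss is nonconvex, and its gradient fades wherever the scene is empty or occluded, so standard arguments give at best approximate stationarity. We prove that functional gradient descent (FGD) nevertheless minimizes it globally. Take a softplus density, box-filtered pixels, and view-dependent colors in $[0,1]^3$ that can distinguish the cameras. Then projected FGD on adaptive voxel grids drives the loss to zero from every initialization and for every set of images. After total step length $\tau$ the loss is $O(\log\tau/\tau)$. The constant does not depend on the number of cameras, pixels or voxels, and the rate is sharp up to the logarithm. A grid of polynomial size and $\widetilde O(\varepsilon^{-2})$ iterations suffice for loss $\varepsilon$. For arbitrary filters and arbitrarily dense cameras, the same rate holds up to an angular approximation error, provided the color learning rate is large enough. With a ReLU density the conclusion is false.

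## 1 Introduction

Recovering a scene from posed photographs is a central problem in computer vision. A standard approach [2, 5, 6] describes the scene by a density $\sigma$ and a view-dependent color $c$, renders it with the volume rendering equation [3], and runs gradient descent on the squared pixel error.

It is not clear why this should work, for three reasons: (i) density and color enter the image as a product; (ii) matter hides what lies behind it, which couples all the cameras; and (iii) the color gradient is proportional to the density. The last point creates a race. Wrongly colored matter is removed, and as it disappears it loses the ability to correct its color. Training can then collapse to an empty scene, and in practice the outcome is sensitive to how the density is parametrized [4, 10].

Csillag et al. [1] propose to descend directly in function space, refining the representation until the gradient passes a relative error test. They prove global convergence under a Polyak–Łojasiewicz (PL) condition, and they successfully apply their method to radiance fields. Their global theorem does not cover that experiment, because the photometric loss is not PL: near the empty scene the gradient can be arbitrarily small while the loss stays large.

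In this paper we prove global convergence for this loss. We impose the usual physical constraints, which [1] omits: the density is $\sigma=\varphi(s)>0$ for an activation $\varphi$ such as softplus, and colors lie in $[0,1]^3$. We show that the color always wins the race. **With sufficiently view-dependent colors, FGD drives the photometric loss to zero from every initialization, at nearly the rate known for smooth convex losses when time is measured by total step length.** We know of no earlier global convergence theorem for this loss.

The paper makes three **main contributions**:

- We construct a barrier functional that couples density and color and prevents collapse. It gives the bound $C\log(2+\tau)/\tau$ on the loss, with $C$ independent of the images and of the number and placement of the cameras (Theorem 3.9).
- The analysis covers discrete steps on finite grids. It yields polynomial bounds on the number of voxels and iterations (Corollary 4.1), and extends to general filters and dense captures (Corollary 4.2).
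- We show that our bounds on cumulative loss and path length are attained, and that with ReLU an open set of positive initial densities collapses (Propositions 4.3 and 4.4).

These results concern the loss being optimized. They do not assert that the true geometry is recovered, and they leave open the cases of view-independent colors and of neural parametrizations.

**Related work.** The closest result is that of Fridovich-Keil et al. [8] on nonlinear tomography. They prove that gradient descent started at zero recovers the signal at a linear rate. Their model has absorption only, and its rays are replaced by Gaussian vectors. We treat actual camera rays, with emission and occlusion. Sivgin et al. [9] obtain convex formulations of volume segmentation, and note that the photometric loss remains nonconvex. Wang and Miller [11] compare the losses of true and misaligned surfaces in a first-hit model, which is a different question from whether descent reaches a low loss. That view-dependent colors can explain images on wrong geometry is the shape–radiance ambiguity of Zhang et al. [7]. Our comparison color fields come from that observation.

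On the optimization side, the barrier is inspired by the balancedness invariants of homogeneous networks [12], and it uses the standard one-step inequality for projected gradient descent [16]. Kernel-regime analyses [14] keep the parameters near a random initialization, and the mean-field theorem of [13] assumes that the flow converges. We need neither property. Softmax policy gradient [15] is an earlier example in which a strictly positive parametrization converges globally without a uniform PL constant.

## 2 Background: volume rendering and its functional gradient

**Rays.** Let $\Omega\subset\mathbb R^3$ be a cube, with Lebesgue measure scaled to have mass one. A pinhole camera $i$ is drawn from a probability distribution. This is usually uniform on $N$ cameras, but a continuum is allowed. A uniform point of the image determines a ray $\gamma:[0,1]\to\Omega$, running from the near plane to the far plane with direction $\gamma_\omega\in\mathbb S^2$. We write $\mathbb E$ for the expectation over the ray and $\mathbb E_i$ for the expectation over the camera.

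Each point in the frustum of camera $i$ lies on exactly one of its rays. A change of variables [1, Appendix A] gives

$$\mathbb E\Big[\int_0^1u(\gamma(\lambda))\,d\lambda\ \Big|\ i\Big]=\int_\Omega a_i(x)u(x)\,dx. \tag{1}$$

Here $a_i$ is proportional to the inverse squared depth in the frustum and vanishes outside it. We assume $a_i\le A$, where $A\ge1$.

**Scenes.** Let $H$ be a separable Hilbert space of functions $\mathbb S^2\to\mathbb R^3$ with $|h(\omega)|\le\kappa|h|_H$ for some $\kappa\ge1$. Let $\mathcal C\subset H$ be a closed convex set of $[0,1]^3$-valued functions, with diameter $\Delta\in(0,\infty)$.

A *feasible scene* is a measurable pair $z=(s,c)$ with $s:\Omega\to\mathbb R$ bounded and $c:\Omega\to\mathcal C$. Its density is $\sigma=\varphi(s)$. Double bars $\|\cdot\|$ denote $L^2(\Omega)$ norms. Along a ray we abbreviate $\sigma(\gamma(\lambda))$ and $c(\gamma(\lambda))(\gamma_\omega)$ to $\sigma$ and $c$. For a background color $b\in[0,1]^3$, set

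$$T(\lambda)=\exp\Big(-\int_0^\lambda\sigma\Big),\qquad B(\lambda)=\int_\lambda^1T\sigma c+T(1)\,b,\qquad R(\gamma)=B(0).$$

Thus $T$ is the transmittance, $B$ is the light that reaches the camera from behind $\lambda$, and $R$ is the rendered color. Since

$$\int_\lambda^1T\sigma+T(1)=T(\lambda), \tag{2}$$

each channel of $B$ lies in $[0,T]$.

**Loss.** Let $Y(\gamma)\in[0,1]^3$ be the light observed along $\gamma$. It need not come from any scene. An antialiasing filter is a linear operator $F$ on functions of rays, applied to each channel, with norm at most $\chi\ge1$ on $L^1$, $L^2$ and $L^\infty$. The photometric loss and the back-filtered residual are

$$L(z)=\tfrac12\,\mathbb E\,|F(R-Y)|^2,\qquad D=F^*F(R-Y).$$

The *box filter* averages over each pixel and has $\chi=1$. Our convergence theorem for it also applies to $F=\mathrm{Id}$, with each ray regarded as a pixel.

**Gradient.** Write $T_i,B_i,D_i,\omega_i$ for the above quantities at $x$, on the ray of camera $i$ through $x$. Define $w(x)\in\mathbb R$ and $v(x)\in H$ by

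$$w=\mathbb E_i\big[a_i\,D_i\cdot(T_i\,c(\omega_i)-B_i)\big],\qquad \langle v,h\rangle_H=\mathbb E_i\big[a_iT_i\,D_i\cdot h(\omega_i)\big].$$

Put $\xi=(w,v)$ and $\Lambda=4\kappa A\chi^2$. The gradient, meaning the element of $L^2$ that represents derivatives in bounded directions, satisfies

$$\nabla L(z)=\big(\varphi'(s)\,w,\ \sigma v\big),\qquad |\xi(x)|\le\Lambda,\qquad \|\xi\|^2\le\Lambda^2L(z). \tag{3}$$

The formula is that of [1] composed with $\varphi$. Appendix A verifies (3) and contains all other proofs.

## 3 Method

We represent scenes by fields that are constant on the voxels of a dyadic grid. Let $Q_t$ average over the voxels of the grid used at step $t$. The grids are nested, and $z_0$ is any feasible scene on the first one. With $g_t=(g_t^s,g_t^c)=Q_t\nabla L(z_t)$, the update is

$$s_{t+1}=s_t-\eta_tg_t^s,\qquad c_{t+1}(x)=\Pi_{\mathcal C}\big(c_t(x)-\eta_tg_t^c(x)\big), \tag{4}$$

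where $\Pi_{\mathcal C}$ is the nearest-point projection in $H$. We also allow $Q_t=\mathrm{Id}$ with an arbitrary feasible $z_0$, which is ideal FGD.

Throughout, we use the notation

$$L_t=L(z_t),\quad \tau_t=\sum_{k<t}\eta_k,\quad S_t=1+\|\sigma_t\|_\infty,\quad M=e^{\Delta^2/2},\quad C_1=3M^2(1+\Delta)^2,$$

and we take any learning rates satisfying

$$0<\eta_t\le\frac{1}{12M(2+\Delta)^2\Lambda^2S_t}. \tag{5}$$

Algorithm 1 is the method of [1], with a projection and a varying tolerance.

> **Algorithm 1** (Projected FGD with adaptive voxel grids). For $t=0,1,\dots$:
>
> 1. Set $\epsilon_t=\dfrac{\sqrt{L_t}\,\min_x\varphi'(s_t(x))}{4C_1\Delta\Lambda S_t^2}$.
> 2. While $\|\nabla L(z_t)-g_t\|>\epsilon_t\|g_t\|$, halve the voxel width and recompute $g_t$.
> 3. Apply the update (4).

### 3.1 Convergence

The first assumption is in force everywhere except in Proposition 4.4.

**Assumption 3.1 (Soft activation).** The function $\varphi$ is $C^2$, with $0<\varphi'\le\min\{1,\varphi\}$ and $0\le\varphi''\le\varphi'$.

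Softplus, $\varphi(s)=\log(1+e^s)$, satisfies this, as do its shifts.

We also need the colors to be view-dependent, in one of two senses. Section 4 gives examples of both.

**Assumption 3.2 (Separated views).** The filter is the box filter. For every measurable assignment $y$ of colors in $[0,1]^3$ to rays, some feasible color field $c_y$ equals $y(\gamma)$ at almost every point of almost every ray $\gamma$.

**Assumption 3.3 (Resolved light field).** The filter is arbitrary and $\Delta\le1$. There is a feasible color field $c^\star$, and for each feasible $c$ a feasible $\hat c$, such that for almost every $(\gamma,\lambda)$,

$$|c^\star-Y|\le\varepsilon_0,\qquad |\hat c-\lambda c-(1-\lambda)Y|\le\varepsilon_0 .$$

From now on one of these two assumptions holds. We set $L_\circ=0$ under the first, and $L_\circ=32\chi^2(\Delta^2+\varepsilon_0)^2$ under the second. Rescaling the norm of $H$ makes $\Delta$ as small as we like. This amounts to raising the learning rate of the color relative to that of the density.

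We begin with descent, which holds on every grid.

**Lemma 3.4 (Sufficient descent).** Every step satisfies

$$L_{t+1}\le L_t-\frac{\|z_{t+1}-z_t\|^2}{2\eta_t},\qquad S_{t+1}\le S_t+\Lambda\eta_t .$$

To go beyond stationarity, fix a feasible color field $c^\star$ and define the *insertion gain*

$$G(x)=\langle v,c-c^\star\rangle_H-w=\mathbb E_i\big[a_i\,D_i\cdot(B_i-T_i\,c^\star(\omega_i))\big]. \tag{6}$$

This is the rate at which the loss would fall if matter of color $c^\star$ were added at $x$. Unlike the gradient, it has no factor that vanishes with the density. The next lemma says that a scene with a large loss can be improved by inserting such matter or by recoloring the matter already present. It is essential that $c^\star$ does not depend on the scene, and that the inequality holds for all weights $m$.

**Lemma 3.5 (Insertion or recoloring).** There is a feasible color field $c^\star$ with the following property. For every feasible $z$ with $L(z)\ge L_\circ$, there is a feasible $\hat c$ such that, for every measurable $m:\Omega\to[1,M]$,

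$$\int_\Omega mG\ \ge\ \tfrac32L(z)-2M^2\,\langle\nabla_cL(z),\,c-\hat c\rangle_+ .$$

FGD never inserts matter of color $c^\star$, but its dynamics still register $G$. Define

$$\Phi(s)=\int_0^s\frac{\varphi}{\varphi'},\qquad f=\varphi\circ\Phi^{-1},\qquad \psi(Z)=\int_Z^0\frac{d\zeta}{f(\zeta)},$$

and let the *barrier* be

$$W(z)=\int_\Omega\psi(Z(x))\,dx,\qquad Z=\Phi(s)-\tfrac12|c-c^\star|_H^2 .$$

To motivate this, consider infinitesimal steps. Then $\dot Z\ge\sigma G$ at every point. Composing with $\psi$ cancels the vanishing factor $\sigma$ and leaves $\dot W\le-\int mG$, where $m=\sigma/f(Z)$. Assumption 3.1 keeps this weight in $[1,M]$, however small the density becomes.

For the discrete statement, let $\hat c_t$ be the field that Lemma 3.5 assigns to $z_t$ (take $\hat c_t=c^\star$ if $L_t<L_\circ$). We measure the resolution of the grid by

$$\rho_t=\|\xi_t-Q_t\xi_t\|,\qquad \delta_t=\max\big\{\|c^\star-Q_tc^\star\|,\ \|\hat c_t-Q_t\hat c_t\|\big\}\le\Delta .$$

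**Lemma 3.6 (Barrier inequality).** If $L_t\ge L_\circ$, then

$$W(z_{t+1})-W(z_t)\le-\tfrac54\eta_tL_t+C_1\|z_{t+1}-z_t\|+C_1\eta_tS_t\rho_t\delta_t .$$

Summing this inequality bounds the cumulative loss by the length of the trajectory. Lemma 3.4 in turn bounds the length by the square root of the cumulative loss, up to a logarithm. Together they give the following.

**Proposition 3.7 (Global convergence).** Suppose that for all $k<t$ we have $L_k\ge L_\circ$ and

$$4C_1S_k\rho_k\delta_k\le L_k. \tag{7}$$

Then

$$\sum_{k<t}\eta_kL_k\le C\log(2+\tau_t),\qquad \sum_{k<t}\|z_{k+1}-z_k\|\le C\log(2+\tau_t), \tag{8}$$

where $C$ depends only on $\varphi$, on $\chi$, and on upper bounds for $\Delta$ and $\|s_0\|_\infty$.

### 3.2 Adaptive voxel grids

It remains to secure (7). Ideal FGD satisfies it because $\rho_t=0$. On a finite grid it is enough to resolve either the gradient or the two comparison fields. Algorithm 1 does the former.

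**Lemma 3.8.** The refinement loop of Algorithm 1 terminates, and (7) holds when it does.

We can now state the main result.

**Theorem 3.9.** Run Algorithm 1 or ideal FGD from any feasible initialization, with learning rates satisfying (5). Let $C$ be as in Proposition 3.7, and let $t\ge1$.

**(i) Separated views.** Under Assumption 3.2, the bounds (8) hold, and

$$L_t\le\frac{C\log(2+\tau_t)}{\tau_t}.$$

**(ii) Arbitrary filters and cameras.** Under Assumption 3.3,

$$L_t\le\max\Big\{\frac{C\log(2+\tau_t)}{\tau_t},\ 32\chi^2(\Delta^2+\varepsilon_0)^2\Big\}.$$

**(iii) Arbitrary grids.** If (4) is instead run on any nested grids, with no test, then under either assumption

$$L_t\le\max\Big\{\frac{C\log(2+\tau_t)}{\tau_t},\ L_\circ,\ \max_{k<t}\,(4C_1\Lambda S_k\delta_k)^2\Big\}.$$

**(iv) Iteration count.** If equality holds in (5) at every step, then on any nested grids

$$t\le12M(2+\Delta)^2\Lambda^2\,\tau_t\,(S_0+\Lambda\tau_t).$$

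In particular, $L_t=O(\log t/\sqrt t)$ in case (i).

## 4 Examples

We now apply the theorem to a concrete color model and then examine its limits. Divide $\mathbb S^2$ into the $n$ quadrilateral bins of a cube map. Let $H$ consist of the functions that are constant on each bin, with

$$|h|_H^2=\frac{\Delta^2}{3n}\sum_{j=1}^n|h_j|^2,\qquad \mathcal C=[0,1]^{3n},\qquad 0<\Delta\le1 .$$

Then $\mathcal C$ has diameter $\Delta$, we may take $\kappa=\sqrt{3n}/\Delta$, and $\Pi_{\mathcal C}$ is clipping.

### 4.1 Fitting finitely many views

Take $N$ cameras, each with $P$ rectangular box-filtered pixels. Suppose that no point is seen by two cameras from the same direction. This holds, for instance, for distinct cameras that lie on a sphere and face its center. By compactness, once the bins are small enough, no point is seen by two cameras through the same bin.

Given $y$, define $c_y(x)$ as follows. For each camera $i$ that sees $x$, give the bin containing $\omega_i$ the value of $y$ on that camera's ray through $x$. Give all other bins the value zero. This verifies Assumption 3.2. The same construction with smooth bumps works in a Sobolev RKHS on the sphere, with $\mathcal C$ the $[0,1]^3$-valued functions in a large enough ball.

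**Corollary 4.1 (Polynomial complexity).** In this setting let $\Delta=1$, so that $\Lambda=O(A\sqrt n)$, and let $\varepsilon\in(0,1/2)$. There is a fixed grid with

$$O\big(N(P+n)\,\Lambda^4\,\varepsilon^{-3}\log^2(1/\varepsilon)\big)$$

voxels per side on which the update (4), with equality in (5), reaches loss at most $\varepsilon$ within $O(\Lambda^3\varepsilon^{-2}\log^2(1/\varepsilon))$ iterations. This holds for all images and all feasible initializations on the grid. The implied constants depend only on $\varphi$ and on a bound for $\|s_0\|_\infty$.

On a fixed grid, (4) is ordinary projected gradient descent on the voxel values, with exact ray integrals.

### 4.2 Fitting dense captures

Now allow any filter and any distribution of cameras, so that many cameras may share a bin. Suppose that, among rays through a common point with directions in a common bin, $Y$ varies by at most $\varepsilon_1$ and the ray parameter of that point varies by at most $\varepsilon_2$. If both quantities are uniformly Lipschitz functions of the direction, then $\varepsilon_1,\varepsilon_2=O(n^{-1/2})$, however many cameras there are. For the separated cameras of Section 4.1, both are zero.

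**Corollary 4.2.** Fix $\tau\ge1$ and take $\Delta=\tau^{-1/4}$. Once $\tau_t\ge\tau$, Algorithm 1 satisfies

$$L_t\le C'\Big(\frac{\log(2+\tau)}{\tau}+\varepsilon_1^2+\varepsilon_2^2\Big),$$

where $C'$ depends only on $\varphi$, $\chi$ and $\|s_0\|_\infty$.

In this regime the colors need only resolve the observed light field. They need not be able to memorize each view.

### 4.3 Sharpness and the role of the activation

Both examples below use one camera and one box-filtered pixel, with constant colors: $H=\mathbb R^3$ and $\mathcal C=[0,1]^3$. Assumption 3.2 holds because there is only one camera.

**Proposition 4.3 (The rate is sharp).** Let $b=0$ and $Y=(1,1,1)$. For every run as in Theorem 3.9(i) with $\tau_t\to\infty$, both sums in (8) are $\Theta(\log\tau_t)$. In particular, $L_t$ is not $o(1/\tau_t)$.

**Proposition 4.4 (ReLU collapses).** Let $\varphi(s)=\max\{s,0\}$ with $\varphi'(0)=0$, and let $b=(\frac12,\frac12,\frac12)$ and $Y=(1,1,1)$. Run ideal FGD with $\eta_t\le1/A$ and $\sum_t\eta_t=\infty$. If $0<s_0\le1/20$ and every channel of $c_0$ is at most $1/8$, then each point of the frustum reaches zero density after finitely many steps. Moreover $L_t\ge3/8$ for all $t$, although $\inf L=0$.

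## References

[1] D. Csillag, R. Schuller, P. Dall'Antonia, L. Guibas, L. Velho, T. Novello. Functional gradient descent with adaptive representations. arXiv:2606.16926, 2026.

[2] B. Mildenhall, P. Srinivasan, M. Tancik, J. Barron, R. Ramamoorthi, R. Ng. NeRF: Representing scenes as neural radiance fields for view synthesis. ECCV, 2020.

[3] N. Max. Optical models for direct volume rendering. IEEE Trans. Vis. Comput. Graph., 1995.

[4] J. Barron, B. Mildenhall, M. Tancik, P. Hedman, R. Martin-Brualla, P. Srinivasan. Mip-NeRF: A multiscale representation for anti-aliasing neural radiance fields. ICCV, 2021.

[5] C. Sun, M. Sun, H.-T. Chen. Direct voxel grid optimization: Super-fast convergence for radiance fields reconstruction. CVPR, 2022.

[6] S. Fridovich-Keil, A. Yu, M. Tancik, Q. Chen, B. Recht, A. Kanazawa. Plenoxels: Radiance fields without neural networks. CVPR, 2022.

[7] K. Zhang, G. Riegler, N. Snavely, V. Koltun. NeRF++: Analyzing and improving neural radiance fields. arXiv:2010.07492, 2020.

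[8] S. Fridovich-Keil, F. Valdivia, G. Wetzstein, B. Recht, M. Soltanolkotabi. Gradient descent provably solves nonlinear tomographic reconstruction. arXiv:2310.03956, 2023.

[9] I. Sivgin, S. Fridovich-Keil, G. Wetzstein, M. Pilanci. Geometric algebra planes: Convex implicit neural volumes. arXiv:2411.13525, 2024.

[10] J. Ahn, H. Wang, R. Yeh, G. Shakhnarovich. Alpha invariance: On inverse scaling between distance and volume density in neural radiance fields. CVPR, 2024.

[11] S. Wang, D. J. Miller. When 3D Gaussian splatting recovers real surfaces. arXiv:2608.30054, 2026.

[12] S. Du, W. Hu, J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.

[13] L. Chizat, F. Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.

[14] S. Du, X. Zhai, B. Póczos, A. Singh. Gradient descent provably optimizes over-parameterized neural networks. ICLR, 2019.

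[15] J. Mei, C. Xiao, C. Szepesvári, D. Schuurmans. On the global convergence rates of softmax policy gradient methods. ICML, 2020.

[16] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

## A Proofs

When discussing a single step we drop the index $t$ and mark the next iterate with $+$. All fields are bounded, which justifies differentiating under the integrals. We often use the following consequence of (5):

$$\eta\Lambda\le\eta S\Lambda\le\eta S\Lambda^2\le\frac1{12M(2+\Delta)^2}. \tag{9}$$

**Proof of (3).** Denote by a dot the derivative in a bounded direction $(\dot s,\dot c)$. We have $\dot T(\lambda)=-T(\lambda)\int_0^\lambda\dot\sigma$, so Fubini's theorem gives

$$\dot R=\int_0^1\big[\dot\sigma\,(Tc-B)+\sigma T\dot c\big]\,d\lambda,\qquad \dot\sigma=\varphi'(s)\dot s. \tag{10}$$

The gradient formula follows from $\dot L=\mathbb E[D\cdot\dot R]$ and (1).

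For the bounds, put $d(x)=\mathbb E_i[a_i|D_i|]$. Since $|Tc-B|\le\sqrt3$, we have $|w|\le\sqrt3\,d$. Also $|v|_H\le\kappa d$, so $|\xi|\le2\kappa d$. The bound $|D|\le\sqrt3\chi^2$ gives $d\le\sqrt3A\chi^2$. Finally, Cauchy–Schwarz and (1) give $\|d\|^2\le A\,\mathbb E|D|^2\le2A\chi^2L$. ∎

**Proof of Lemma 3.4.** By (3), $|s^+-s|\le\eta\Lambda\le1$. Since $\varphi$ is 1-Lipschitz, $S^+\le S+\Lambda\eta$, and the density is at most $S$ on the whole segment from $z$ to $z^+$. This segment is feasible. We bound the second derivative of $L$ along it.

Let $(\dot s,\dot c)=z^+-z$, and on each ray put $h^2=\int_0^1(\dot s^2+|\dot c|^2)\,d\lambda$. Then

$$|\dot\sigma|\le|\dot s|,\qquad |\ddot\sigma|\le\dot s^2,\qquad |\dot T|\le Th,\qquad \int_0^1\sigma^2T^2\le S\int_0^1\sigma T\le S .$$

By (10), $|\dot R|\le(\sqrt3+\sqrt S)h\le3\sqrt S\,h$.

The quantity $B(\lambda)$ is $T(\lambda)$ times the rendering of the part $[\lambda,1]$ of the ray. The same estimate applies to that rendering, so $|\dot B|\le(\sqrt3+3\sqrt S)h$. Differentiating (10) gives

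$$\ddot R=\int_0^1\big[\ddot\sigma(Tc-B)+\dot\sigma(\dot Tc-\dot B)+2\dot\sigma T\dot c+\sigma\dot T\dot c\big]\,d\lambda .$$

Hence $|\ddot R|\le(3\sqrt3+1+4\sqrt S)h^2\le11\sqrt S\,h^2$. By (1), $\mathbb Eh^2\le A\kappa^2\|z^+-z\|^2$. Therefore

$$\ddot L=\mathbb E|F\dot R|^2+\mathbb E[D\cdot\ddot R]\le29\chi^2S\,\mathbb Eh^2\le2\Lambda^2S\,\|z^+-z\|^2 .$$

The increment $z^+-z$ is fixed by the orthogonal projection $Q$. Together with the variational inequality for $\Pi_{\mathcal C}$, this gives

$$\langle\nabla L(z),z^+-z\rangle=\langle g,z^+-z\rangle\le-\|z^+-z\|^2/\eta .$$

Taylor's theorem and $\eta\Lambda^2S\le1/2$ finish the proof. ∎

**Proof of Lemma 3.5.** By (1) and (6),

$$\int_\Omega mG=\mathbb E\Big[D\cdot\int_0^1m\,(B-Tc^\star)\,d\lambda\Big]. \tag{11}$$

*Under Assumption 3.2.* Replacing $Y$ by $FY$ does not change the loss, so we may take $Y$ constant on each pixel. Then $D$ is the pixel residual $r=FR-Y$. Define, channel by channel,

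$$y^\star=\operatorname{clip}_{[0,1]}\big(b+(1+M)(Y-b)\big),\qquad \hat y=\mathbf 1\{r<0\},$$

and take $c^\star=c_{y^\star}$ and $\hat c=c_{\hat y}$. Thus $y^\star$ is the target with its contrast against the background exaggerated. Both $y^\star$ and $\hat y$ are constant on pixels.

Fix one pixel and one channel. Write $\mathbb E'$ for the average over that pixel, and set

$$[u]=\mathbb E'\int_0^1T\sigma u\,d\lambda,\qquad I=r\,\mathbb E'\int_0^1m\,(B-Ty^\star)\,d\lambda,\qquad \Gamma=r\,[c-\hat y].$$

So $\Gamma=r[c]$ if $r\ge0$, and $\Gamma=|r|\,[1-c]$ if $r<0$. Summing over channels and averaging over pixels turns $I$, $\Gamma$ and $r^2$ into $\int mG$, $\langle\nabla_cL,c-\hat c\rangle$ and $2L$, respectively. It therefore suffices to prove

$$I\ge r^2-2M^2\Gamma. \tag{12}$$

By (2), reflecting all colors through $u\mapsto1-u$ preserves $I$, $\Gamma$ and $r^2$. We may thus assume $e:=Y-b\ge0$. Then $Y\le y^\star\le b+(1+M)e$. Equation (2) also gives $r+e=[c-b]$, that is,

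$$[(c-b)_+]=r+e+[(b-c)_+], \tag{13}$$

and

$$B-Ty^\star=\int_\lambda^1T\sigma(c-y^\star)-T(1)(y^\star-b). \tag{14}$$

*Case $r\ge0$.* By (14) and (2),

$$B-Ty^\star\ge-\int_0^1T\sigma(b-c)_+-(y^\star-b).$$

The right side is nonpositive, so

$$I\ge-Mr\big([(b-c)_+]+(1+M)e\big).$$

Since $[(c-b)_+]\le[c]$, equation (13) gives $[(b-c)_+]+e\le[c]-r$, and in particular $e\le[c]$. Hence

$$I\ge Mr^2-M(1+M)\,r[c],$$

which implies (12).

*Case $r<0$.* Put $U=[1-c]$ and $\bar T=\mathbb E'T(1)$. By (14) and $1\le m\le M$,

$$I\ge|r|\big(\bar T(y^\star-b)-M[(c-y^\star)_+]\big).$$

Averaging (14) at $\lambda=0$ gives

$$\bar T(y^\star-b)=(y^\star-Y)+|r|-[y^\star-c]\ge(y^\star-Y)+|r|-U .$$

If $y^\star=1$, then $[(c-y^\star)_+]=0$, so $I\ge r^2-|r|U$. Otherwise $y^\star-Y=Me$, and (13) gives $[(c-y^\star)_+]\le[(c-b)_+]\le e+U$. The two terms $Me$ cancel, leaving $I\ge r^2-(1+M)|r|U$. Since $\Gamma=|r|U$, both bounds imply (12).

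*Under Assumption 3.3.* Take $c^\star$ and $\hat c$ from the assumption. Since $\Delta\le1$,

$$|m(B-Tc^\star)-(B-TY)|\le\sqrt3\,(M-1)+\varepsilon_0\le2\Delta^2+\varepsilon_0 .$$

By (2), $B-TY=R-Y-\int_0^\lambda T\sigma(c-Y)$. Integrating in $\lambda$,

$$\int_0^1(B-TY)\,d\lambda=R-Y-\int_0^1T\sigma\,(1-\lambda)(c-Y)\,d\lambda .$$

The vector $(1-\lambda)(c-Y)$ is within $\varepsilon_0$ of $c-\hat c$, and $\int_0^1T\sigma\le1$. Moreover $\mathbb E[D\cdot(R-Y)]=2L$ and $\mathbb E|D|\le\chi\sqrt{2L}$. So (11) yields

$$\int_\Omega mG\ge2L-\langle\nabla_cL,c-\hat c\rangle-2(\Delta^2+\varepsilon_0)\chi\sqrt{2L}.$$

The last term has size at most $L/2$ when $L\ge L_\circ$. ∎

**Proof of Lemma 3.6.** We proceed in four steps.

*Step 1: the scalar functions.* Since $\Phi'\ge1$, the map $\Phi$ is a bijection of $\mathbb R$. We have $\Phi''=1-\Phi'\varphi''/\varphi'\in[1-\Phi',1]$, so $|\Phi''|\le\Phi'$. In particular $\log\Phi'$ is 1-Lipschitz. Also

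$$(\log f)'(\Phi(s))=\big(\varphi'(s)/\varphi(s)\big)^2\in(0,1].$$

It follows that $\psi'=-1/f$ and $0\le\psi''\le1/f$.

Put $q=\frac12|c-c^\star|_H^2\in[0,\Delta^2/2]$. The weight

$$m:=\frac{\sigma}{f(Z)}=\frac{f(\Phi(s))}{f(\Phi(s)-q)}$$

then lies in $[1,M]$. For fixed $s$ it is an $M$-Lipschitz function of $q$ on this interval.

*Step 2: a pointwise estimate.* Write $\bar\xi=(\bar w,\bar v)=Q\xi$ and $\bar G=\langle\bar v,c-c^\star\rangle_H-\bar w$. Since $Qs=s$, we have $g=(\varphi'(s)\bar w,\sigma\bar v)$.

By (9), $|s^+-s|\le1/2$, so $|\Phi''|\le2\Phi'(s)$ between $s$ and $s^+$. Taylor's theorem and $\varphi'\le1$ give

$$\Phi(s^+)\ge\Phi(s)-\eta\sigma\bar w-\eta^2\sigma\bar w^2 .$$

Since $\Pi_{\mathcal C}$ is nonexpansive and fixes $c^\star(x)$,

$$q^+\le q-\eta\sigma\langle\bar v,c-c^\star\rangle_H+\tfrac12\eta^2\sigma^2|\bar v|_H^2 .$$

Subtracting, we obtain

$$Z^+\ge Z+X,\qquad X:=\eta\sigma\big(\bar G-\eta S|\bar\xi|^2\big).$$

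We have $|\bar G|\le(1+\Delta)|\bar\xi|$ and $\eta S|\bar\xi|\le1$. So (9) gives $|X|\le(2+\Delta)\eta\sigma|\bar\xi|\le1$. Between $Z$ and $Z+X$ we therefore have $\psi''\le3/f(Z)$. As $\psi$ is decreasing,

$$\psi(Z^+)-\psi(Z)\le\frac{-X+2X^2}{f(Z)}\le-\eta m\bar G+3M(2+\Delta)^2\eta^2S|\bar\xi|^2 .$$

Integrating, and using $\|\bar\xi\|^2\le\Lambda^2L$ and (9),

$$W(z^+)-W(z)\le-\eta\int_\Omega m\bar G+\tfrac14\eta L. \tag{15}$$

*Step 3: removing the averaging.* We have $\int m(\bar G-G)=\langle\bar\xi-\xi,\zeta\rangle$, where $\zeta=m\cdot(-1,\,c-c^\star)$.

Let $\zeta'$ be the same expression with $c^\star$ replaced by $Qc^\star$ everywhere, including inside $m$. The field $Qc^\star$ is feasible because $\mathcal C$ is closed and convex. Since $Q\zeta'=\zeta'$, the field $\zeta'$ is orthogonal to $\bar\xi-\xi$.

The replacement changes $q$ by at most $\Delta|c^\star-Qc^\star|_H$. By Step 1,

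$$|\zeta-\zeta'|\le\big(M\Delta(1+\Delta)+M\big)\,|c^\star-Qc^\star|_H\le M(1+\Delta)^2\,|c^\star-Qc^\star|_H .$$

Consequently,

$$\Big|\int_\Omega m(\bar G-G)\Big|\le M(1+\Delta)^2\rho\delta. \tag{16}$$

*Step 4: the recoloring term.* At each point, the variational inequality for the projection gives

$$\eta\langle g^c,c^+-\hat c\rangle_H\le\langle c-c^+,c^+-\hat c\rangle_H\le\Delta\,|c^+-c|_H .$$

Since $\eta|g^c|_H\le\eta S\Lambda\le1$, we also have $\eta\langle g^c,c-c^+\rangle_H\le|c^+-c|_H$.

Next, $\nabla_cL-g^c=\sigma(v-\bar v)$ is orthogonal to $c-Q\hat c$. Its inner product with $c-\hat c$ is therefore at most $S\rho\delta$. Altogether,

$$\eta\,\langle\nabla_cL,c-\hat c\rangle_+\le(1+\Delta)\|z^+-z\|+\eta S\rho\delta. \tag{17}$$

Insert (16), Lemma 3.5 and (17) into (15). The claim follows because $2M^2(1+\Delta)\le C_1$ and $2M^2S+M(1+\Delta)^2\le C_1S$. ∎

**Proof of Proposition 3.7.** Let $J=\sum_{k<t}\eta_kL_k$ and $\ell=\sum_{k<t}\|z_{k+1}-z_k\|$. Summing Lemma 3.6 and using (7),

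$$J\le W(z_0)-W(z_t)+C_1\ell .$$

Since $\psi$ is decreasing, $W(z_0)\le\psi\big(\Phi(-\|s_0\|_\infty)-\Delta^2/2\big)$. Since $\varphi'$ is positive and nondecreasing,

$$\psi(Z)\ge\psi(\Phi(s))=\int_s^0\frac{du}{\varphi'(u)}\ge-\frac{|s|}{\varphi'(0)} .$$

Hence $-W(z_t)\le(\|s_0\|+\ell)/\varphi'(0)$. We conclude that

$$J\le C_2(1+\ell), \tag{18}$$

where $C_2$ depends only on $\varphi$ and on upper bounds for $\Delta$ and $\|s_0\|_\infty$.

In the other direction, Lemma 3.4 and Cauchy–Schwarz give

$$\ell^2\le\Big(\sum_{k<t}\frac{2\eta_k}{1+\tau_{k+1}}\Big)\Big(\sum_{k<t}(1+\tau_{k+1})(L_k-L_{k+1})\Big).$$

The first factor is at most $2\log(1+\tau_t)$. Summation by parts shows that the second equals $L_0+J-(1+\tau_t)L_t$. Thus

$$\ell^2\le2\,(L_0+J)\log(1+\tau_t). \tag{19}$$

By (18) and (19), $\ell^2\le K(1+\ell)$ with $K=2(L_0+C_2)\log(1+\tau_t)$. This forces $\ell\le1+K$. Since $L_0\le\frac32\chi^2$, both bounds in (8) now follow from this and (18). ∎

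**Proof of Lemma 3.8.** If $\nabla L(z_t)=0$, the test passes at once. Otherwise $L_t>0$ by (3), so $\epsilon_t>0$. Dyadic averages converge in $L^2$, so $g_t\to\nabla L(z_t)\ne0$ under refinement, and the loop terminates.

Let $\mu=\min_x\varphi'(s_t(x))$. Since $\sigma_t\ge\varphi'(s_t)\ge\mu$, at termination we have

$$\mu\rho_t\le\|\nabla L(z_t)-g_t\|\le\epsilon_t\|g_t\|\le\epsilon_tS_t\Lambda\sqrt{L_t}=\frac{\mu L_t}{4C_1\Delta S_t}.$$

As $\delta_t\le\Delta$, this implies (7). ∎

**Proof of Theorem 3.9.** The loss is nonincreasing by Lemma 3.4. If $L_k<L_\circ$ for some $k<t$, then $L_t<L_\circ$. If (7) fails at some $k<t$, then $\rho_k\le\Lambda\sqrt{L_k}$ gives

$$L_t\le L_k\le(4C_1\Lambda S_k\delta_k)^2 .$$

If neither happens, Proposition 3.7 applies, and

$$\tau_tL_t\le\sum_{k<t}\eta_kL_k\le C\log(2+\tau_t).$$

This proves (iii).

Condition (7) never fails for ideal FGD, nor for Algorithm 1 by Lemma 3.8. This proves (ii). It also proves (i), where $L_\circ=0$.

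For (iv), Lemma 3.4 gives $S_k\le S_0+\Lambda\tau_t$ for $k<t$. Insert this into the equality case of (5) and sum over $k<t$. ∎

### A.1 Proofs for the examples

**Proof of Corollary 4.1.** The fields $c^\star$ and $\hat c_k$ have the form $c_y$ with $y$ constant on pixels. Consider, for each camera, its near and far planes, the planes through its center and a pixel edge, and the planes through its center that bound the bins. These are $O(N(P+n))$ planes in total, and every such $c_y$ is constant on each voxel that meets none of them.

On a grid with $1/h$ voxels per side, a plane meets voxels of total measure $O(h)$. Hence $\delta_k^2=O(N(P+n)h)$ for all $k$.

Choose $\tau=O(\varepsilon^{-1}\log(1/\varepsilon))$ with $\tau\ge1$ and $C\log(2+\tau)/\tau\le\varepsilon$. Let $t$ be the first index with $\tau_t\ge\tau$. Then $\tau_t\le\tau+1$, so $S_k=O(\Lambda\tau)$ for $k<t$. Theorem 3.9(iv) gives $t=O(\Lambda^3\tau^2)$. The grid term in Theorem 3.9(iii) is $O(\Lambda^4\tau^2N(P+n)h)$, which is at most $\varepsilon$ for a grid of the stated size. ∎

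**Proof of Corollary 4.2.** Fix a point $x$ and a bin. Consider the rays through $x$ with direction in that bin, weighted by the camera distribution. On this bin, define $c^\star(x)$ as the average of $Y$ over those rays, and $\hat c(x)$ as the average of $\lambda c+(1-\lambda)Y$. If the rays have total weight zero, use the value zero. Both fields are feasible.

The color $c(x)$ is constant on the bin. So for two such rays, the values of $\lambda c+(1-\lambda)Y$ differ by

$$(\lambda-\lambda')(c-Y')+(1-\lambda)(Y-Y').$$

Assumption 3.3 therefore holds with $\varepsilon_0=\varepsilon_1+\sqrt3\,\varepsilon_2$. Now apply Theorem 3.9(ii), whose constant is uniform over $\Delta\le1$, and use $\Delta^4=1/\tau$. ∎

**Proof of Proposition 4.3.** Let $J$ and $\ell$ be the two sums in (8). Each channel of $R$ is at most $1-T(1)$. By Jensen's inequality and (1),

$$L_t\ge\tfrac32\big(\mathbb E\,T(1)\big)^2\ge\tfrac32\,e^{-2A\|\sigma_t\|}\ge\tfrac32\,e^{-2A(S_0+\ell)} .$$

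Comparing with Theorem 3.9(i) gives $\ell\ge\log\tau_t/(4A)$ for large $t$. Then (19) shows that $J$ is at least a positive multiple of $\log\tau_t$ for large $t$. The matching upper bounds are (8). Finally, $L_t=o(1/\tau_t)$ would imply $J=o(\log\tau_t)$, since $\eta_k\le1$. ∎

**Proof of Proposition 4.4.** We show by induction that $s_t\le1/20$ and that every channel of $c_t$ is at most $1/4$. Write $a$ for the weight in (1).

While these bounds hold, each channel of the residual lies in $[-1,-\frac12]$, so $L_t\ge3/8$. Each channel of $B-Tc$ is at least $\frac12e^{-1/20}-\frac14\ge\frac15$. Hence $w\ge\frac3{10}a$.

Fix a point $x$. At a step with $s_t(x)>0$, the value $s(x)$ falls by at least $\frac3{10}\eta_ta(x)$, and each color channel rises by at most $\eta_ta(x)/20$. Once $s_t(x)\le0$, both gradients vanish at $x$ and nothing there changes again.

Since $\eta_ta(x)\le1$, the sum of $\eta_ta(x)$ over the steps with $s_t(x)>0$ is at most $\frac16+1$. Each color channel therefore stays below $\frac18+\frac7{120}<\frac14$, which closes the induction. Because $\sum_t\eta_t=\infty$, there are only finitely many such steps at each point with $a(x)>0$.

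Finally, white scenes of increasing density show that $\inf L=0$. ∎
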